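# The Exact Cost of Learning a Rigid Motion on $SE(3)$ from Images in Low-Noise Visual Pursuit

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how much pursuit error a camera pays for not knowing the velocity field of its target. The target stays in a compact set and follows a field with the analytic regularity of the Gaussian $SE(3)$ kernel. Apart from a coarse initial detection, the only data are images of known feature points in white noise of intensity $\sigma^2$. Put $L=\log(1/\sigma)$, and let $\Lambda>0$ bound the volume expansion rate of the motion. As $\sigma\to0$, the minimax integrated squared image error on $[1,T]$ is**
$$2\sigma^2\Big(\Lambda T+\frac{64}{105}\,\frac{L^7}{(\log L)^6}\Big),\qquad L^6\le T\le\exp(\sigma^{-1/25}),$$
**up to a factor that tends to one as the norm bound on the field grows. On almost every trajectory of an ergodic measure, the same pursuer attains the bound with the Kolmogorov–Sinai entropy in place of $\Lambda$, up to $o(\sigma^2T)$. After a polylogarithmic time it thus matches the best pursuer that knows the field. With high probability it keeps the target in view and, after acquisition, has bounded speed. It is not computationally efficient.**

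## I. Introduction

Learned motion models are attractive when a camera must follow an object whose dynamics cannot be derived. The Visual Motion Observer [2] needs no model, but it lags behind a moving target. Omainska et al. [1] therefore model the target velocity by a Gaussian Process (GP) on $SE(3)$ and bound the pursuit error by the GP error. Their guarantee presupposes noise-free images and a training set of exact poses with velocity labels, although the pursuer can measure neither pose nor velocity.

Two questions remain. What does a pursuer pay when it must learn from its own noisy images? And when does it catch up with one that knows the field? The obstacle is sensitivity: a model error may grow exponentially along a chaotic motion, so a good field estimate need not give a good trajectory.

For known dynamics, Duncan's identity [3] prices each nat of information at $2\sigma^2$ of filtering error. Related limits for control and filtering appear in [4], [5], data rates for nonlinear observers in [6], and $O(\sigma^2)$ accuracy of chaotic filters in [7]. For unknown dynamics, [8] proves tracking up to a model-error floor, [9] gives regression rates when the state is observed, and [10] gives regret bounds for nonexpansive systems. The role of entropy in fitting dynamical models is studied in [11], and covering numbers of Euclidean Gaussian kernels in [12], [13]. To our knowledge, no earlier result identifies the exact cost of learning a chaotic motion from noisy poses.

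Throughout, we write
$$L=\log\frac1\sigma,\qquad \Gamma=\frac{64}{105}\frac{L^7}{(\log L)^6},\qquad T_\sigma=\exp(\sigma^{-1/25}).\tag{1}$$
Under Assumptions 1 and 2 below, and as $\sigma\to0$, we contribute:

(i) A description of typical trajectories at essentially the entropy rate, from a model barely more accurate than the noise. It needs no hyperbolicity, mixing or excitation condition (Lemma 3).

(ii) One pursuer whose error is asymptotically at most $2\sigma^2(\Lambda T+\Gamma)$ for $T\le T_\sigma$. On typical trajectories, $\Lambda$ improves to the entropy plus $o(1)$ (Theorem 1).

(iii) A matching worst-case lower bound for the sum, for $T\ge L^6$ and large norm bounds (Theorem 3). The learning cost $2\sigma^2\Gamma$ depends on neither the hyperparameters nor the camera geometry.

*Notation:* $|\cdot|$ is the Euclidean or Frobenius norm, $\hat V\in se(3)$ is the matrix of a twist $V\in\mathbb R^6$, and logarithms are natural. Constants $c,C>0$ may change between lines and never depend on $\sigma$ or $T$. The horizon $T\ge2$ is an integer.

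## II. Problem Setting

A pose $g=(p,R)$ in homogeneous form lies in the affine space $\mathbb A\cong\mathbb R^{12}$ of $4\times4$ matrices with last row $(0,0,0,1)$. Left multiplication by a pose is an isometry of $\mathbb A$. The nearest-point projection $\Pi$ onto $SE(3)$ is smooth within distance $1/2$ of $SE(3)$, and $|\Pi(x)-g|\le2|x-g|$ for every pose $g$.

The target obeys $\dot g=g\hat f(g)$, with flow $\phi^t$. The kernel of [1] for component $i$ of $f$ is
$$\mathrm k_i(g,g')=\sigma_{f_i}^2\exp\Big(-\frac{\rho_p|p-p'|^2+\frac14\rho_R|R-R'|^2}{2l_i^2}\Big),\qquad\rho_p,\rho_R>0 .$$
It is the restriction of a kernel $\sigma_{f_i}^2e^{-|A_i(x-x')|^2/2}$ on $\mathbb R^{12}$ with $A_i$ diagonal. The reproducing kernel Hilbert space (RKHS) of the latter has the orthonormal basis
$$\sigma_{f_i}w_i(x)\,(A_ix)^\alpha/\sqrt{\alpha!},\qquad w_i(x)=e^{-|A_ix|^2/2}.\tag{2}$$
Let $\mathcal H$ be the resulting RKHS of six-component fields on $SE(3)$.

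For $B\ge1$, let $\mathcal F_B$ consist of the fields with an entire extension to $\mathbb C^{12}$ satisfying $|f(z)|\le Be^{B|z|^2}$. By (2) and Cauchy–Schwarz, every ball of $\mathcal H$ lies in some $\mathcal F_B$. So does almost every GP sample, since its coefficients satisfy $\sum2^{-|\alpha|}\xi_\alpha^2<\infty$.

**Assumption 1.** We have $f\in\mathcal F_B$ and $g_t\in\mathbb G$ for all $t\ge0$, where $\mathbb G\subset SE(3)$ is compact with nonempty interior. The pursuer knows $B$ and $\mathbb G$.

We call such targets *admissible*. Each time derivative of $g_t$ is bounded uniformly over them. For a linear map with singular values $s_i$, put $\operatorname{vol}=\prod_i\max(1,s_i)$. This quantity is submultiplicative.

**Definition 1.** The class $\mathcal T(B,\Lambda)$ consists of the admissible targets with $\operatorname{vol}D\phi^t(g_s)\le Be^{\Lambda t}$ for all $s,t\ge0$.

For $\Lambda$ large in terms of $B$ and $\mathbb G$, it contains every admissible target. An *ergodic measure* means an ergodic invariant probability measure $\mu$ of the flow, supported in $\mathbb G$. Its Kolmogorov–Sinai entropy per unit time is denoted by $h$.

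As in [1], the camera velocity is the control input. Let $g_{\rm wc}$ be the camera pose and $g_{\rm d}$ the desired relative pose. The camera is then aimed at the pose $a=g_{\rm wc}g_{\rm d}$. Let $\pi$ stack the pinhole projections of the feature points, and put $H(u)=\pi(g_{\rm d}u)-\pi(g_{\rm d})$. The image error and its measurement are
$$e_t=H(a_t^{-1}g_t),\qquad dY_t=e_t\,dt+\sigma\,dW_t,\tag{3}$$
where $W$ is a standard Brownian motion.

**Assumption 2.** There is $r>0$ such that, for poses with $|u-I|\le r$, all feature points are visible and $H(u)=0$ only at $u=I$. The image Jacobian $J=DH(I)$ is injective on $se(3)$.

Hence $|H(u)|\ge c|u-I|$ for these poses. Away from them, we modify $H$ to be smooth and compactly supported on $\mathbb A$.

The initial aim $a_0$ is a nearest point to $g_0$ in a fixed finite $r_0$-net of $\mathbb G$. Here $r_0$ is a small constant determined by the camera geometry. A *pursuer* is any continuous path $a_t\in SE(3)$ depending causally on $(a_0,Y)$. It may know $\sigma$ and $T$. Girsanov's theorem defines the closed-loop law.

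The target is *lost* if $|a_t-g_t|\ge r$ for some $t\le T$. Allowing one time unit for acquisition, we use the cost
$$\mathcal E=\int_1^T|e_t|^2dt,\qquad\text{with }\mathcal E=\infty\text{ if the target is lost.}$$

## III. Candidate Rigid Motions

### A. Covering Numbers of Velocity Fields

Fix $\mathbb G'=[-C,C]^3\times SO(3)$ containing $\mathbb G$ in its interior. Let $\mathcal P_k$ be the restrictions to $SE(3)$ of polynomials of degree at most $k$.

Realize the real irreducible representation $U^l$ of $SO(3)$ inside $(\mathbb R^3)^{\otimes l}$. Its $(2l+1)^2$ entries are polynomials of degree $l$ whose absolute coefficients sum to at most $3^l$. Moreover, $(\mathbb R^3)^{\otimes j}$ contains only representations with $l\le j$. Thus the functions $\psi=p^\alpha U^l_{ab}(R)$ of *degree* $|\alpha|+l\le k$ form a basis of $\mathcal P_k$, and
$$d_k:=\dim\mathcal P_k=\sum_{l\le k}(2l+1)^2\binom{k-l+3}{3}\sim\frac{k^6}{90}.$$
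We use two bounds on this basis.

**(P1)** The coefficients of $P\in\mathcal P_k$ are at most $C^{k+1}\max_{\mathbb G'}|P|$. This follows from Schur orthogonality in $R$ and the coefficient bound for polynomials on a cube in $p$.

**(P2)** If $\psi$ has degree $k$, then $\|\psi\|_{C^1(\mathbb G')}\le C^{k+1}$. By (2), the RKHS norm of $w_i\psi$ is at most $C^{k+1}k^{k/2}$.

With $d_{-1}=0$ and $0\log0=0$, define
$$\Theta(x)=6\sum_{k\ge0}(d_k-d_{k-1})\Big(x-\frac k2\log k\Big)_+ .$$
The sum ends at a degree $n\sim2x/\log x$. As $x\to\infty$,
$$\Theta(x)\sim6x\,\frac{n^6}{90}\int_0^1(1-u)\,6u^5du\sim\frac{64}{105}\frac{x^7}{(\log x)^6}.\tag{4}$$
The next lemma uses the coefficient counting of [14].

**Lemma 1.** *As $\Delta\to0$, the class $\mathcal F_B$ contains a $\Delta$-net for the $C^1(\mathbb G')$ norm of log-cardinality at most $(1+o(1))\,\Theta(\log(1/\Delta))$.*

*Proof:* Cauchy's estimate at radius $\sqrt k$ bounds the homogeneous Taylor term of degree $k$ by $C^{k+1}k^{-k/2}$ in $C^1(\mathbb G')$. With $x=\log(1/\Delta)$, we may therefore truncate at a degree $n\sim2x/\log x$ with error at most $\Delta/4$.

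By (P1), a basis function of degree $k$ has coefficient at most $C^{k+1}k^{-k/2}$ in the truncation. Round all coefficients to multiples of $\Delta C^{-n}$. By (P2), this adds an error of at most $\Delta/4$. The logarithm of the number of outcomes is at most $\Theta(x)+O(nd_n)$, and $nd_n=o(\Theta(x))$. Keep one field for each outcome that occurs. ■

### B. Small Singular Values along a Trajectory

Extend the dynamics to $\mathbb A$ by $\dot x=\chi(x)\Pi(x)\hat f(\Pi(x))$. Here $\chi$ is a fixed cutoff that equals one near $\mathbb G$ and is supported where $\Pi$ is smooth with values in $\mathbb G'$. Let $F$ be the time-one map. Its first two derivatives are bounded uniformly over $\mathcal F_B$.

An ergodic measure need not be ergodic for $F$. However, the entropy of its $F$-ergodic components is a flow-invariant function with mean $h$. Almost every component therefore has entropy $h$.

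The linearized dynamics along the trajectory define the operator
$$\mathbf D_T:(\mathbb R^{12})^{T+1}\to(\mathbb R^{12})^T,\qquad(\mathbf D_Tv)_i=v_{i+1}-DF(g_i)v_i,$$
with singular values $s_1,\dots,s_{12T}$. The following lemma says that few of them are small. It is in the spirit of the Craig–Simon bound on the density of states [15].

**Lemma 2.** *For every ergodic measure $\mu$ and $\mu$-almost every $g_0$,*
$$\lim_{s\to0}\ \limsup_{T\to\infty}\ \frac1T\sum_{s_i\le s}\log\frac2{s_i}=0 .$$

*Proof:* Work on one $F$-ergodic component, and put $u_T(t)=\log\det(\mathbf D_T\mathbf D_T^\top+t^2I)$. The last $T$ block columns of $\mathbf D_T$ have determinant one, so $u_T\ge0$ and all $s_i>0$.

By Fischer's determinant inequality, $u_T(t)$ is subadditive along trajectories. Kingman's theorem gives, almost surely for all $t\in\{0,1,\frac12,\frac13,\dots\}$,
$$u_T(t)/T\to u(t):=\inf_N\mathbb E\,u_N(t)/N .$$
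Interchanging the infima over $t$ and $N$ shows that $u(t)\downarrow u(0)$ as $t\downarrow0$. The claim follows from
$$u_T(t)-u_T(0)=\sum_i\log\Big(1+\frac{t^2}{s_i^2}\Big)\ge\sum_{s_i\le t^2/2}\log\frac2{s_i}.\qquad■$$

### C. A Short Description of the Trajectory

**Lemma 3.** *There is a finite list of $C$-Lipschitz paths $\gamma_j:[0,T]\to\mathbb A$ with weights $q_j>0$, $\sum q_j=1$, depending only on $(\sigma,T,B,\mathbb G)$, with the following property. Put*
$$\mathcal K=\min\Big\{\log(1/q_j):\ \sup_{t\le T}|\gamma_j(t)-g_t|\le\sigma/L\Big\}.$$
*For every $\varepsilon>0$:*

*(a) For every $\Lambda\ge0$ and all small $\sigma$, we have $\mathcal K\le(\Lambda+\varepsilon)T+(1+\varepsilon)\Gamma$ for all $T$ and all targets in $\mathcal T(B,\Lambda)$.*

*(b) For every $f\in\mathcal F_B$, every ergodic measure $\mu$ and $\mu$-almost every $g_0$, we have $\mathcal K\le(h+\varepsilon)T+(1+\varepsilon)\Gamma$ for all $T$, once $\sigma$ is below a threshold depending on the target and $\varepsilon$.*

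*Proof:* A candidate is produced by successive choices, each from a finite set determined by the earlier ones. Unless stated otherwise, a choice is weighted uniformly, and its *cost* is the logarithm of the size of the set. Weights multiply, so costs add. Discarding outputs that are undefined or not $C$-Lipschitz and renormalizing only lowers costs.

*1) Model.* Choose integers $1/\eta\ge4$, $1/\bar\rho$ and $\ell$, all at most $L$, and one of the two schemes below. This costs $O(\log L)$. In the analysis these parameters stay fixed as $\sigma\to0$.

Put $\Delta=\sigma^{1+2\eta}$ and choose $\tilde f$ within $\Delta$ of $f$ from the net of Lemma 1. This costs at most $((1+2\eta)^7+o(1))\Gamma$. The flow $\tilde\phi$ and time-one map $\tilde F$ of $\tilde f$ satisfy $\|\tilde F-F\|_{C^1}\le C\Delta$.

It remains to specify $z_0,\dots,z_T$ with $|z_i-g_i|=O(\Delta^{1-\eta})$. Indeed, the path
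$$\gamma(i+t)=\tilde\phi^t(z_i)+t\,(z_{i+1}-\tilde F(z_i)),\qquad0\le t\le1,$$
is then within $O(\Delta^{1-\eta})=O(\sigma^{1+\eta/2})$ of $g$.

*2) Scheme for (a).* This is the usual data-rate construction, cf. [6]. Let $\rho=\Delta^{1-\eta}$ and specify $g_0$ to accuracy $\rho$, at cost $O(L)$.

Suppose a pose $z$ within $\rho$ of $g_i$ is known. Then $g_{i+\ell}$ is within $o(\rho)$ of the image under $\tilde\phi^\ell$ of the $\rho$-ball about $z$ in $SE(3)$. Up to $o(\rho)$, this image is the ellipsoid given by $D\phi^\ell(g_i)$. Its $\rho$-neighborhood in $SE(3)$ has a $\rho$-net with at most $CBe^{\Lambda\ell}$ points, where $C$ does not depend on $\ell$.

Choose the next pose from this net, and fill in intermediate times with $\tilde\phi$. The total cost is $(\Lambda+C/\ell)T+O(L)$. Taking $\ell$ large and $\eta$ small proves (a).

*3) Scheme for (b), coarse stage.* Partition a box containing $\mathbb G$ into cubes of diameter at most $\bar\rho^2$. Weight the itinerary of $g_0,\dots,g_T$ by $2^{-\text{length}}$ of its Lempel–Ziv codeword. For a stationary ergodic finite-alphabet source, the cost per symbol of this code is asymptotically at most the entropy rate, almost surely [17]. This stage therefore costs at most $hT+o(T)$.

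*4) Refinement.* We quantize a Newton step of the kind used in shadowing [16]. Suppose $z$ is known with $\max_i|z_i-g_i|\le\rho$, where $\sqrt\Delta\le\rho\le\bar\rho$. Form $\tilde{\mathbf D}$ like $\mathbf D_T$, using $D\tilde F(z_i)$. Put $v_i=g_i-z_i$ and $\beta_i=\tilde F(z_i)-z_{i+1}$. Taylor's formula gives
$$\|\tilde{\mathbf D}v-\beta\|_2\le C\rho^2\sqrt T,\qquad\|\tilde{\mathbf D}-\mathbf D_T\|\le C\rho .$$
Both $\tilde{\mathbf D}$ and $\beta$ are determined by the earlier choices.

Let $V$ be spanned by the kernel of $\tilde{\mathbf D}$ and its right singular vectors with singular value at most $\rho^\eta$. For small $\bar\rho$, Weyl's inequality gives
$$\dim V\le12+\#\{i:s_i\le2\rho^\eta\}.$$
The component of $v$ in $V^\perp$ is computed from $\beta$, at no cost, with $\ell^2$ error at most $C\rho^{2-\eta}\sqrt T$. Specify the component in $V$ to accuracy $\rho^2\sqrt T$, at cost $C\dim V\log(1/\rho)$.

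Now at most $C\rho^{2\eta}T$ indices have error above $\rho':=\rho^{2-2\eta}$. Listing these indices and their values to accuracy $\rho'$ costs $C\rho^{2\eta}\log(1/\rho)\,T$. The uniform accuracy has improved from $\rho$ to $\rho'\le\rho^{3/2}$.

*5) Summation.* Apply step 4 at scales $\rho_{k+1}=\rho_k^{2-2\eta}$, chosen so that the first lies in $[\bar\rho^2,\bar\rho]$ and the last is $\sqrt\Delta$. The final accuracy is $\Delta^{1-\eta}$.

The numbers $\log(1/\rho_k)$ grow by a factor of at least $3/2$. Hence those with $2\rho_k^\eta\ge s$ sum to at most $3\eta^{-1}\log(2/s)$. All refinements together cost at most
$$CL+\frac C\eta\sum_{s_i\le2\bar\rho^\eta}\log\frac2{s_i}+CT\sum_k\rho_k^{2\eta}\log\frac1{\rho_k}.$$
Fix $\eta$ small, and then $\bar\rho$ small. By Lemma 2, this is at most $CL+\varepsilon T/2$ plus a constant depending on the target. This proves (b). ■

## IV. Application to Visual Target Tracking

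### A. Control Law

The pursuer combines a model-free estimate, which keeps the target in view, with exponential weighting [18] of the candidates. Set
$$b=\sigma^{1/10},\qquad\zeta=\sigma^{9/10},\qquad\tau=\sigma^{11/10}.$$
Let $K$ be smooth and supported in $(0,1)$, with integral one and vanishing moments of orders $1,\dots,9$. Put $K_b(t)=K(t/b)/b$. Let $J^+$ be a left inverse of $J|_{se(3)}$. The model-free estimate is
$$dZ_t=a_t\,dt+a_tJ^+dY_t,\qquad\tilde g_t=\int K_b(t-s)\,dZ_s .$$

Let $\operatorname{clip}$ be the projection onto the ball of radius $\zeta$. The clipped candidates and their predicted image errors are
$$\gamma_j^*=\Pi\big(\tilde g+\operatorname{clip}(\gamma_j-\tilde g)\big),\qquad y_j=H(a^{-1}\gamma_j^*).$$
For an adapted process $y$, define
$$\mathcal L_t[y]=\frac1{\sigma^2}\int_1^ty\cdot dY-\frac1{2\sigma^2}\int_1^t|y|^2ds,$$
with $\mathcal L_t=0$ for $t\le1$. Let $\omega_j(t)\propto q_je^{\mathcal L_t[y_j]}$ sum to one. Put $\bar g=\sum\omega_j\gamma_j^*$ and $\bar y=\sum\omega_jy_j$. The camera is steered along
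$$a_t=\Pi\Big(\frac1\tau\int_{t-2\tau}^{t-\tau}\bar g_s\,ds\Big).\tag{5}$$

For negative times we use $dZ=a_0\,dt$ and $\bar g=a_0$. The delay $\tau$ makes (5) an explicit recursion. The algorithm halts, and the camera stops, if $\tilde g$ or the average in (5) reaches distance $1/4$ from $SE(3)$.

**Lemma 4.** *With probability tending to one as $\sigma\to0$, uniformly over admissible targets and $T\le T_\sigma$, the algorithm does not halt, the target is not lost, and on $[1,T]$*
$$|\tilde g-g|\le\zeta/2,\qquad|\dot a|\le C,\qquad|\bar y|\le C\tau .$$

*Proof:* Let $N$ be a continuous martingale with $d\langle N\rangle\le Cv^2dt$, and let $u\in\{b,2\tau\}$. The exponential inequality and a union bound give
$$|N_t-N_s|\le v\sqrt u\,\sigma^{-1/40}\quad\text{whenever }|t-s|\le u,\tag{6}$$
except with probability $C(T/u)e^{-c\sigma^{-1/20}}\to0$. We use (6) twice.

Put $\delta_t=|a_t-g_t|$. For poses with $|u-I|\le r$, we have $I+J^+H(u)=u+O(|u-I|^2)$. Until the target is lost, therefore,
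$$dZ=(g+O(\delta^2))\,dt+\sigma aJ^+dW .$$
By (6) and integration by parts, the noise contributes $O(\sigma^{39/40}b^{-1/2})=o(\zeta)$ to $\tilde g$ and $o(1)$ to its derivative. The smoothing bias is $O(r_0+b)$ for $t\le b$ and $O(b^{10})=o(\zeta)$ afterwards.

Since $|\gamma_j^*-g|\le2(|\tilde g-g|+\zeta)$, equation (5) yields
$$\delta_t\le C(r_0+b)\mathbf 1_{t\le2b}+C\sup_{[t-2b,\,t-\tau]}\delta^2+5\zeta ,$$
where $\delta=\delta_0$ at negative times. For small $r_0$, induction in steps of length $\tau$ gives $\delta\le Cr_0<r$, and the algorithm does not halt. The quadratic term is then at most $\frac12\sup\delta$, so $\delta\le11\zeta$ after time $CbL=o(1)$. Consequently, on $[\frac12,T]$,
$$|\tilde g-g|=o(\zeta),\qquad|\dot{\tilde g}|+|\dot\gamma_j^*|\le C,\qquad|e|+|y_j|\le C\zeta .$$

Itô's formula gives
$$d\bar g=\sum_j\omega_j\dot\gamma_j^*\,dt+\mathbf 1_{t\ge1}\,\sigma^{-2}\Sigma\,\big((e-\bar y)\,dt+\sigma\,dW\big),$$
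where $\Sigma=\sum\omega_j(\gamma_j^*-\bar g)(y_j-\bar y)^\top=O(\zeta^2)$. The drift is $O(1+\zeta^3/\sigma^2)=O(1)$. By (6), the martingale part oscillates by $o(\tau)$ over intervals of length $2\tau$. Thus $\bar g$ oscillates by $O(\tau)$ over such intervals, and $|\dot a|\le C$ on $[1,T]$.

Finally, $\bar g$ averages poses within $C\zeta$ of each other, so it is within $C\zeta^2$ of $SE(3)$. Hence $|a-\bar g|\le C\tau$ and $\bar y=J(a^{-1}\bar g-I)+O(\zeta^2)=O(\tau)$. ■

### B. Pursuit Performance

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\varepsilon>0$ and $T\le T_\sigma$. With probability tending to one as $\sigma\to0$, the pursuer (5) keeps the target in view, has bounded speed on $[1,T]$, and satisfies the following.*

*(a) For every $\Lambda\ge0$, uniformly over $\mathcal T(B,\Lambda)$,*
$$\mathcal E\le2\sigma^2\big[(\Lambda+\varepsilon)T+(1+\varepsilon)\Gamma\big].$$

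*(b) For every $f\in\mathcal F_B$, every ergodic measure $\mu$ and $\mu$-almost every $g_0$,*
$$\mathcal E\le2\sigma^2\big[(h+\varepsilon)T+(1+\varepsilon)\Gamma\big].$$

*The pursuer does not depend on $f$, $\mu$, $\Lambda$ or $\varepsilon$.*

*Proof:* Itô's formula gives $\log\sum_jq_je^{\mathcal L_T[y_j]}=\mathcal L_T[\bar y]$. For the candidate $j$ attaining $\mathcal K$, it follows that $\mathcal L_T[y_j]-\mathcal L_T[\bar y]\le\mathcal K$. Inserting (3),
$$\frac1{2\sigma^2}\int_1^T\big(|e-\bar y|^2-|e-y_j|^2\big)dt\le\mathcal K+\frac1\sigma\int_1^T(\bar y-y_j)\cdot dW .$$
With probability at least $1-e^{-L}$, the exponential martingale inequality bounds the last term by
$$\frac1{2L\sigma^2}\int_1^T|\bar y-y_j|^2dt+L^2 .$$

On the event of Lemma 4, candidate $j$ is not clipped on $[1,T]$. Hence $|y_j-e|+|\bar y|\le C\sigma/L$. Using $|e-\bar y|^2\ge(1-1/L)|e|^2-L|\bar y|^2$, we obtain
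$$\Big(1-\frac CL\Big)\frac{\mathcal E}{2\sigma^2}\le\mathcal K+\frac{CT}L+L^2 .$$
Apply Lemma 3 with $\varepsilon/2$. ■

**Remark 1.** A pursuer that is told $f$ can omit the choice of $\tilde f$. The same proof then replaces $\Gamma$ by $CL^2$.

## V. Optimality Results

### A. A Bound for Every Pursuer

The image error is the only signal in (3), so a small error limits what the camera can learn. The next lemma is a change-of-measure form of this principle, which goes back to [3].

**Lemma 5.** *Let $\nu$ be a measure of mass at most one on admissible targets. For every pursuer and every $A\ge1$,*
$$\int\Pr{}_g\{\mathcal E\le2\sigma^2A\}\,d\nu\le CA^{-1/3}+e^{A+A^{2/3}+CL^2}\sup_a\nu\Big\{g:\int_1^T|a-g|^2dt\le C\sigma^2A\Big\},$$
*where the supremum is over deterministic paths.*

*Proof:* Admissible trajectories extend analytically, with a common bound, to a fixed complex neighborhood of $[0,1]$. Rounding $O(L)$ Taylor coefficients splits them into $e^{CL^2}$ classes, each with a common $a_0$ and diameter at most $\sigma$ on $[0,1]$.

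Let $g^k$ represent class $k$. Let $Q_k$ be the law of $Y$ with drift $e^k_t=H(a_t^{-1}g_t^k)\mathbf 1_{t\le1}$. For $g$ in class $k$, Girsanov's theorem gives
$$\log\frac{d\Pr_g}{dQ_k}=N_T+\tfrac12\langle N\rangle_T,\qquad N=\sigma^{-1}\!\int(e-e^k)\cdot dW .$$
On $\{\mathcal E\le2\sigma^2A\}$, we have $\langle N\rangle_T\le2A+C$. By Assumption 2, we also have $\int_1^T|a-g|^2dt\le C\sigma^2A$.

By stopping and Chebyshev's inequality, the part of this event with $N_T>A^{2/3}$ has probability at most $CA^{-1/3}$. The remainder has probability at most
$$e^{A+A^{2/3}+C}\,Q_k\Big\{\int_1^T|a-g|^2dt\le C\sigma^2A\Big\}.$$
Integrate over class $k$, use Fubini's theorem, and sum over $k$. ■

For a known field, this gives the entropy floor that one expects from [3]–[6]. The counting argument follows Katok [19].

**Theorem 2.** *Let Assumptions 1 and 2 hold. Draw $g_0$ from an ergodic measure $\mu$ with $h>\varepsilon>0$. If $\sigma\to0$ and $T/L^2\to\infty$, then every pursuer, even one that knows $f$ and $\mu$, satisfies*
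$$\Pr\{\mathcal E\le2\sigma^2(h-\varepsilon)T\}\to0 .$$

*Proof:* Fix $\theta>0$ and consider partitions into cubes with $\mu$-null boundaries. Their Shannon–McMillan–Breiman limit is at most $h$, and its mean tends to $h$ as the mesh shrinks. Choose one for which this limit exceeds $h-\varepsilon/4$ outside a set of measure $\theta$.

Choose $\alpha>0$ so that Hamming balls of radius $2\alpha T$ contain at most $e^{\varepsilon T/4}$ itineraries. Then choose a neighborhood of the boundaries with measure below $\alpha\theta$. For large $T$, there is a set $\Omega$ of measure at least $1-3\theta$ on which:

- the itinerary at times $1,\dots,T-1$ has probability at most $e^{-(h-\varepsilon/4)T}$;
- the neighborhood is visited at most $\alpha T$ of these times.

Take $A=(h-\varepsilon)T$. By Gronwall's inequality, two trajectories in one set of Lemma 5 satisfy $\sum_{i=1}^{T-1}|g_i-g_i'|^2\le C\sigma^2T$. If they start in $\Omega$, their itineraries differ in at most $2\alpha T$ places for small $\sigma$. For $\nu=\mu|_\Omega$, the supremum in Lemma 5 is thus at most $e^{-(h-\varepsilon/2)T}$. The probability in question is at most $3\theta+o(1)$. ■

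### B. Trajectories that Reveal the Whole Field

To force both costs at once, we need chaotic trajectories that expose every relevant coefficient of $f$.

**Lemma 6.** *For a nonempty open $O\subset SE(3)$, there are $c,C$ such that the following holds for $n\ge1$. If $E\subset SE(3)$ comes within $c/n$ of every point of $O$, then*
$$\max_{\mathbb G'}|P|\le C^n\sup_E|P|\qquad\text{for all }P\in\mathcal P_n .$$

*Proof:* Parametrize part of $O$ by $u\in[-1,1]^6$, using affine coordinates for $p$ and scaled Cayley coordinates $u'$ for $R$. Then $P=\tilde P/(1+c|u'|^2)^n$, where $\tilde P$ has degree at most $n$ in the position variables and $2n$ in $u'$.

The coefficients of $\tilde P$ are at most $C^n\max_{[-1/2,1/2]^6}|\tilde P|$. Put $Q=\tilde P\prod_i(1-u_i^2)^n$. Since the full Cayley chart is dense in $SO(3)$,
$$\max_{\mathbb G'}|P|+\max_{[-1,1]^6}|\tilde P|\le C^n\max_{[-1,1]^6}|Q| .$$
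In particular, $\prod_i(1-u_i^2)\ge1/C$ at a maximizer of $|Q|$. Near this interior point, Bernstein's inequality gives $|\nabla Q|\le Cn\max|Q|$. Some point of $E$ therefore has $|Q|\ge\frac12\max|Q|$, and there $|Q|\le C^n|P|$. ■

**Lemma 7.** *Let $\Lambda>0$ and $0<\eta<1/4$. There are constants $B_0,c,C$, a nonempty open $O\subset\mathbb G$, and fields $f_m$ ($m\in\mathbb N\cup\{\infty\}$) in a fixed ball of $\mathcal H$ with the following properties.*

*If $m$ is large and finite, $\|\varphi\|_{\mathcal H}\le m^{-C}$ and $T\ge Cm^6$, then $f_m+\varphi$ has a family of at least $\exp((1-\eta)^3\Lambda T-Cm^6)$ trajectories in $\mathcal T(B_0,\Lambda)$ such that:*

*(i) each passes within $C/m$ of every point of $O$ during $[1,T]$;*

*(ii) any two are at distance at least $c$ at some time in $[1,T]$.*

*Moreover, $f_\infty$ has an ergodic measure of entropy at least $(1-\eta)^4\Lambda$ whose trajectories lie in $\mathcal T(B_0,\Lambda)$.*

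*Proof:* *1) Geometry.* Let $\mathbf A=\left[\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right]$ act on $\mathbb T^2=\mathbb R^2/\mathbb Z^2$, with eigenvalue $\lambda>1$. Let $\mathbb M$ be its mapping torus, with base angle $\theta_0\in\mathbb T$.

Every closed orientable three-manifold embeds in $\mathbb R^5$ [20]. The normal bundle is trivial because its Euler class vanishes. Hence $\mathbb M$ times a three-ball embeds in $\mathbb R^6$. So $\mathbb M\times\mathbb T^2\times[-2,2]$ embeds in the interior of $\mathbb G$. Call the last three coordinates $\theta_1,\theta_2,s$.

Approximate $e^{2\pi i\theta_j}$ and $s$ in $C^2$ by polynomials $Z_j$ and $S$ on $\mathbb A$, and put
$$\Psi=\big(\tfrac1{2\pi}\arg Z_0,\ \tfrac1{2\pi}\arg Z_1,\ \tfrac1{2\pi}\arg Z_2,\ S\big).$$
Apply the implicit function theorem along discs normal to the fibers of $(\theta_0,\theta_1,\theta_2,s)$. It lets us adjust the embedding so that $\Psi=(\theta_0,\theta_1,\theta_2,s)$ exactly on $\mathbb U=\mathbb M\times\mathbb T^2\times[-1,1]$.

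Along a motion with body velocity $V$, we have $\dot\Psi=\mathbf N(g)V$. The $4\times6$ matrix $\mathbf N$ is rational, with no poles and full rank on $\mathbb U$.

*2) Fields.* Let $X^0$ be a polynomial body velocity that is $C^1$-close on $\mathbb U$ to the suspension field of $\mathbf A$. Define
$$X_m=X^0+\mathbf N^\top(\mathbf N\mathbf N^\top)^{-1}(v_m-\mathbf NX^0),\qquad v_m=(1,m^{-4},m^{-5},-m^{-6}S)^\top .$$
Then $\mathbf NX_m=v_m$ exactly, and $X_m$ is $C^1$-close to the suspension field for large $m$.

Let $q$ be a common denominator of all $X_m$, positive on $\mathbb U$. For small $c_1>0$, every polynomial field times $e^{-c_1|x|^2}$ belongs to $\mathcal H$, by the Fourier characterization of the RKHS. Choose a polynomial $q'$ such that $u=e^{-c_1|x|^2}qq'$ is $C^1$-close to one on $\mathbb U$. Set
$$f_m=\kappa uX_m,\qquad\kappa\log\lambda=(1-\eta)\Lambda .$$
These fields are bounded combinations of finitely many elements of $\mathcal H$.

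The set $\mathbb U$ is forward invariant under $f_m+\varphi$, since the field points inward at $s=\pm1$. The suspension flow at speed $\kappa$ expands volumes by at most $Ce^{(1-\eta)\Lambda t}$. Compare the two flows at one large fixed time and use submultiplicativity. If the approximations are close enough, all trajectories in $\mathbb U$ lie in $\mathcal T(B_0,\Lambda)$ for some $B_0$, and $\dot\theta_0\ge(1-\eta)\kappa$.

*3) Return map.* On the section $\theta_0=0$, write points as $(y,w)$ with $y\in\mathbb T^2$ and $w=(\theta_1,\theta_2,s)$. The return map of $f_m$ is
$$(y,w)\mapsto\big(P_w(y),\ \theta_1+m^{-4},\ \theta_2+m^{-5},\ e^{-m^{-6}}s\big),\tag{7}$$
with $P_w$ close to $\mathbf A$ in $C^1$. The return map of $f_m+\varphi$ differs from (7) by $O(\|\varphi\|_{\mathcal H})$ and is $C^1$-close to $\mathbf A\times\mathrm{id}$.

It therefore preserves *unstable curves*, meaning curves tangent to a narrow cone about the expanding direction of $\mathbf A$. It stretches them by a factor between $\lambda^{1-\eta}$ and $3$. Likewise, the maps $P_w^{-1}$ preserve and stretch stable curves in $\mathbb T^2$. Lifting to the plane shows that a stable and an unstable curve in $\mathbb T^2$ intersect once both are longer than a constant $\ell_0$.

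*4) Scanning.* Start with an unstable curve of length $2\ell_0$ in the fiber $w=(0,0,\frac12)$. Let $w_i$ be the base orbit under (7). The base map is nonexpanding, so during $2m^6$ returns the perturbed base coordinates stay within $Cm^6\|\varphi\|_{\mathcal H}$ of $w_i$.

We can steer the current curve to any $y\in\mathbb T^2$. Pull back a stable segment of length $1/m$ through $y$ by the next $k=O(\log m)$ maps $P_{w_i}$. It becomes longer than $\ell_0$, so it meets the projection of the curve. Over these $k$ returns, the perturbation causes an error of at most $C^km^6\|\varphi\|_{\mathcal H}$. This is at most $1/m$ if the exponent in the hypothesis is large enough.

The $k$th image of the curve thus contains an arc of length $1/m$ whose projection is within $3/m$ of $y$. Keep only this arc. After $O(\log m)$ further returns it is longer than $2\ell_0$, and we can steer again.

Visiting a $1/m$-grid of $\mathbb T^2$ takes $O(m^2\log m)\le m^3$ returns, during which $w$ moves by $O(1/m)$. Repeat this tour for $m^6$ returns. By (7), each turn of $\theta_1$ advances $\theta_2$ by $1/m$, and each turn of $\theta_2$ changes $s$ by $O(1/m)$. Meanwhile $s$ decreases from $1/2$ to $1/(2e)$.

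Every retained trajectory is therefore $C/m$-dense in the part of the section with $0.2\le s\le0.4$. Flowing for one return gives (i) with $O=\{1/4<s<1/3\}$.

*5) Separation.* Keep an arc of small fixed length $c_0$. At least $k=(1-\eta)\kappa T-Cm^6$ returns remain before time $T-C$. Mark points at spacing $c_0$ on the final image of the arc. There are at least $\lambda^{(1-\eta)k}$ of them, which is the asserted number.

For any two marks, the arc between them has length in $[c_0,3c_0]$ at some return. Its endpoints are then at least $c_0/2$ apart. If the two trajectories stayed $c$-close on $[1,T]$, Gronwall's inequality on $[0,1]$ and transversality would make all corresponding returns $Cc$-close. This gives (ii) for small $c$.

The same count, without scanning, shows that $f_\infty$ has topological entropy at least $(1-\eta)^3\Lambda$ on $\mathbb U$. The variational principle supplies the ergodic measure. ■

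### C. The Minimax Law

**Theorem 3.** *Let Assumption 2 hold, and fix $\mathbb G$ as in Assumption 1. For every $\Lambda>0$ and $\varepsilon\in(0,1)$, there is $B_0$ such that the following holds for all $B\ge B_0$. If $\sigma\to0$ and $T\ge L^6$, then every pursuer satisfies*
$$\inf_{\mathcal T(B,\Lambda)}\Pr\big\{\mathcal E\le(1-\varepsilon)\,2\sigma^2(\Lambda T+\Gamma)\big\}\to0 .$$
*The infimum may be restricted to fields in a fixed ball of $\mathcal H$.*

*Proof:* Apply Lemma 7 with $\eta$ small in terms of $\varepsilon$. If $T>L^8$, then $\Gamma=o(T)$, and Theorem 2 applied to $f_\infty$ suffices. So let $L^6\le T\le L^8$.

Put $n=\lceil3L/\log L\rceil$ and $m=\lceil C_1n\rceil$. Take $C_1$ so large that Lemma 6 applies to the trajectories of Lemma 7. Note that $m^6=o(L^6)$ and $C^n=\sigma^{-o(1)}$.

Consider all perturbations with components
$$\varphi_i=w_i\sum_{\deg\psi\le n}c_{i\psi}\,\psi,\qquad c_{i\psi}\in\sigma^{1-\eta}\mathbb Z,\qquad|c_{i\psi}|\le\sigma^\eta k^{-k/2},\quad k=\deg\psi,$$
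where $w_i$ is the Gaussian weight in (2). By (P2), $\|\varphi\|_{\mathcal H}\le\sigma^{\eta-o(1)}$, so Lemma 7 applies to each. There are at least $\exp\Theta((1-2\eta)L)$ of them.

Let $\nu$ be uniform on all pairs of such a perturbation and one of its trajectories from Lemma 7. By (4), the logarithm of the number of pairs is at least
$$(1-\eta)^3\Lambda T+\big((1-2\eta)^7-o(1)\big)\Gamma .\tag{8}$$

Take $A=(1-\varepsilon)(\Lambda T+\Gamma)$. We claim that each set in the supremum of Lemma 5 contains at most one pair. Suppose it contains $(\varphi,g)$ and $(\varphi',g')$. Then $\|g-g'\|_{L^2[1,T]}\le C\sigma L^4$. All time derivatives are bounded, so interpolation on unit intervals gives
$$|g-g'|+|\dot g-\dot g'|\le\sigma^{1-\eta/2}\quad\text{on }[1,T].$$
The equation of motion now gives $|(\varphi-\varphi')(g_t)|\le C\sigma^{1-\eta/2}$ there.

By Lemma 6 and (P1), the coefficients of $\varphi-\varphi'$ are at most $C^n\sigma^{1-\eta/2}<\sigma^{1-\eta}$. Hence $\varphi=\varphi'$, and Lemma 7(ii) gives $g=g'$. This proves the claim.

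For small $\eta$, the quantity (8) exceeds $A+A^{2/3}+CL^2$ by an amount tending to infinity. Lemma 5 completes the proof. ■

Theorems 1(a) and 3 together give the law stated in the abstract. They also show that $\Gamma$ is the time scale of learning.

**Corollary 1.** *Let Assumptions 1 and 2 hold, and let $\sigma\to0$.*

*(a) Suppose $B$ is large and $L^6\le T=o(\Gamma)$. The best error that can be guaranteed with high probability for all admissible targets is $(2+o(1))\sigma^2\Gamma$. A pursuer that knows $f$ achieves $O(\sigma^2T)$.*

*(b) Suppose $T/\Gamma\to\infty$, $T\le T_\sigma$, and $g_0$ is drawn from an ergodic measure. Then (5) achieves $\mathcal E/(2\sigma^2T)\to h$ in probability. Knowing $f$ and $\mu$ cannot lower this limit.*

*Proof:* For (a), use Theorem 3 with $\Lambda=1$. Then use Theorem 1(a) and Remark 1 with $\Lambda$ large enough to include all admissible targets. Part (b) combines Theorems 1(b) and 2. ■

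## VI. Conclusion

For confined targets and small image noise, the worst-case pursuit error is the sum of a cost of chaos, linear in time, and a one-time cost of learning, $2\sigma^2\Gamma$. A single pursuer attains this sum from images alone, up to the horizon $T_\sigma$. The constant $64/105$ comes from the dimension count $k^6/90$ for polynomials in the homogeneous form.

The results are asymptotic, and the convergence in (4) is slow, so they are not numerical predictions at a given noise level. The lower bound for the sum is a worst-case statement, and a particular target may be cheaper to learn. The pursuer weights exponentially many candidates. Whether an efficient algorithm attains the same law remains open.
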